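# Turing Completeness of a Blank Excitatory Network in Which Every Synapse Is Plastic

Claude

*Autonomous unpublished manuscript*

## Abstract

Cabessa proved that recurrent neural networks can simulate counter machines by storing states and counters in synapses governed by spike-timing-dependent plasticity (STDP). His plastic synapses are operated by a designed circuit of static synapses, inhibitory connections and analog neurons. We show that this circuit can be removed, provided that each input letter is presented after the network has fallen silent.

We consider identical, noise-free Boolean neurons connected all-to-all. Every synapse is excitatory, starts at weight zero, and always obeys Cabessa's second STDP rule, which has a one-step timing window and infinitely many weight levels below 1. If the firing threshold is at least 1, one such network of fixed size can be made to accept any recursively enumerable language by a finite stimulation of individual neurons. If the threshold is below 1, only regular languages are accepted.

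For a fixed threshold of at least 1, a fixed number of counters and $\log^2 n\le T\le 2^n$, we show that $\Theta(\sqrt{n\log n/\log T})$ neurons are necessary and sufficient in this model to simulate all $n$-state counter machines with delay $T$. Finally, an unstimulated network whose synaptic levels stay bounded ends in activity of period at most two. Runaway potentiation is thus unavoidable in any richer sustained activity, and is compatible with universal computation.

## Introduction

How much of a computing network has to be protected from plasticity? If every synapse keeps changing, can any of them hold a program? Must the network be wired for the task at all?

Finite Boolean networks with static weights are equivalent to finite automata [1, 2]. Analog neurons make them Turing complete [3], and three analog neurons are enough [4]. Cabessa [5] proposed to keep the essential information in the synapses instead. He simulates a machine with $n$ states and a fixed number $k$ of counters by $O(n)$ cells, with a delay of $17+3(n-1)$ steps per transition. Exactly $k+1$ synapses are plastic. The others are static and carry the program, while the input is stored in an analog neuron. He asks whether the input can be moved into synapses too, and leaves the complexity of universality for future work.

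Making all the synapses plastic raises a familiar difficulty: Hebbian plasticity is a positive feedback [6]. In an all-to-all network, a cell that fires strengthens its synapses from *all* cells that were active just before. A conditional response therefore tends to become unconditional. Models in which STDP produces stable firing sequences commonly add competition, homeostasis or inhibition [7, 8].

The closest universality results that we know concern the assembly model [9, 10]. In particular, Dabagia, Papadimitriou and Vempala [10] install finite state machines in Hebbian synapses by stimulation, and extend this to Turing machines. They use winners-take-all inhibition and prewired interneurons, and their tape is limited by the number of cells (Table 1).

| Model | Analog cells | Inhibition | Plastic synapses | Origin of the program | Memory at fixed size |
|---|---|---|---|---|---|
| [3, 4] | yes | yes | none | wiring | unbounded |
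| [5] | yes | yes | $k+1$ | wiring | unbounded |
| [10] | no | yes | the excitatory ones | stimuli and wiring | bounded tape |
| This work | no | no | all | stimuli | unbounded |

**Table 1. Resources used by some universal neural models.**

Here we study the *blank network*: the complete graph of identical Boolean cells, with all weights initially zero and all synapses subject to the second rule of [5]. It is trained by forcing chosen cells to fire, and it receives each input letter after it has fallen silent. We prove three results.

1. A blank network of fixed size is Turing complete if its threshold is at least 1. Below 1, blank networks of every size accept only regular languages (Theorem 1). The critical value corresponds to zero bias in [5].
2. For a fixed threshold of at least 1, fixed $k$ and $\log^2 n\le T\le 2^n$, the optimal size of a blank network for simulating $n$-state $k$-counter machines with delay $T$ is $\Theta(\sqrt{n\log n/\log T})$ (Theorem 2). At the delay of [5], this gives $\Theta(\sqrt n)$ cells instead of $O(n)$.
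3. The total synaptic level onto an unstimulated cell grows at least linearly in the number of its spikes that are not repeated two steps later (Theorem 3).

The construction uses synfire chains [11], some of whose layers are one cell too small to propagate on their own. Square-root size is known for finite automata in designed static networks [12, 13], and our size lower bound is a counting argument in the tradition of [14]. Theorem 3 is analogous to the period-two theorem of Goles and Olivos [15], with the antisymmetry of STDP replacing the symmetry of the weights.

## Materials and methods

### Fully Plastic Networks

A *fully plastic network* has $N$ Boolean cells and a common real threshold $\theta>0$. We write $x_v(t)\in\{0,1\}$ for the state of cell $v$ and $A(t)$ for the set of active cells. Every ordered pair $uv$ of distinct cells is a synapse from $u$ to $v$. It has a *level* $\ell_{uv}(t)\in\mathbb N$, and the weight at level $\ell$ is
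$$w(\ell)=1-2^{-\ell}.$$
A *stimulus* is a sequence of sets $I(t)$ of cells that are forced to fire from outside. The dynamics is
$$A(t+1)=I(t+1)\cup\Big\{v:\sum_{u\in A(t)\setminus\{v\}}w(\ell_{uv}(t))\ge\theta\Big\},\tag{1}$$
$$\ell_{uv}(t+1)=\max\big(0,\ \ell_{uv}(t)+x_u(t)x_v(t+1)-x_v(t)x_u(t+1)\big).\tag{2}$$
These are Eqs (1) and (3) of [5] for Boolean cells of bias $1-\theta$, written in terms of levels, with stimulation in the role of the input lines. The term $x_u(t)x_v(t+1)$ is a *potentiation* and the term $x_v(t)x_u(t+1)$ is a *depression*.

The network is *silent* at time $t$ if $A(t)=\emptyset$. A silent network does not change until it is stimulated. The *blank network* $\mathcal B(N,\theta)$ is silent and has all levels equal to zero.

A *training* consists of a finite stimulus that leaves the network silent, together with a choice of three sets of cells $I_0,I_1,I_\#$ and an output cell. A word $z\in\{0,1\}^*$ is then presented with an end marker, as $z\#$. For each successive letter $a$, we wait for a silent step and then force $I_a$ for one step. The word is *accepted* if $\#$ is eventually presented and the output cell fires afterwards. Longer pauses between letters make no difference. Rule (2) applies throughout training and computation.

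Although levels are unbounded, firing distinguishes only finitely many of them.

**Lemma 1.** *For every $\theta>0$ there is an integer $H\ge1$, independent of $N$, such that Eq (1) is unchanged when $w$ is replaced by $\bar w(\ell)=w(\min(\ell,H))$.*

*Proof.* Let $d=\lceil2\theta\rceil$, and let $U\subseteq\mathbb N^d$ be the set of tuples with $\sum_i w(\ell_i)\ge\theta$. By Dickson's lemma [16], every subset of $\mathbb N^d$ has finitely many minimal elements in the coordinatewise order. Let $H\geq 1$ bound the entries of the minimal elements of $U$.

Suppose that the active inputs of a cell reach $\theta$. Then the $d$ largest of them, padded with zeros if needed, already do so: either all other inputs vanish, or each of these $d$ has weight at least $1/2$. Their levels dominate a minimal element of $U$, and still do after truncation at $H$. The converse holds because $\bar w\le w$. $\square$

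### Counter Machines

We use deterministic $k$-counter machines with $\epsilon$-transitions as in [5], with an end marker added. A transition depends on the state, on a symbol in $\{0,1,\#,\epsilon\}$, and on which counters are zero. It changes the state and adds $-1$, $0$ or $1$ to each counter, keeping it nonnegative. By adding a rejecting sink, we assume that in every situation either only the $\epsilon$-transition is defined, or exactly the three letter transitions are. The machine accepts $z$ if its computation on $z\#$ is finite and ends in a final state.

A trained network *simulates the machine with delay $T$* if both of the following hold.

- It accepts the same words.
- If the computation on $z\#$ has $\tau<\infty$ transitions, and letters are presented as early as allowed, then the network has received $\#$ and fallen silent within $T\tau$ steps.

All logarithms are binary.

## Results

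### Construction

Fix $\theta\ge1$ and let $m=\lfloor\theta\rfloor$. Let $\kappa\ge1$ be the least level with $w(\kappa)>\theta-m$. Since $w(\ell)\to1$, there is $K\ge\kappa$ with
$$m\,w(K)+w(\kappa)\ge\theta.$$
Call a synapse *open* if its level is at least $\kappa$, and *strong* if its level is at least $K$. We use three facts.

- **(F1)** A single input never fires a cell, since its weight is less than $1\le\theta$.
- **(F2)** A cell that receives $m$ strong inputs and one further input fires if and only if the latter is open. Indeed, if it is not open, the sum is less than $m+w(\kappa-1)\le\theta$.
- **(F3)** A cell that receives $m+1$ strong inputs fires.

For $\theta=1$ we can take $m=\kappa=K=1$. A cell then fires exactly when two active cells reach it through nonzero synapses.

**Training.** Repeated pairing of spikes, as in STDP experiments [17], can write any levels.

**Lemma 2.** *For $\theta\ge1$, every assignment of levels can be produced from the blank network by a finite stimulus that forces at most one cell per step and leaves the network silent.*

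*Proof.* Force $u$, then $v$, then nothing. By (F1) no other cell fires. The only effect is to raise $\ell_{uv}$ by one and to lower $\ell_{vu}$ by one unless it is zero. To obtain $(\ell_{uv},\ell_{vu})=(a,b)$, do this $a+b$ times in the order $v,u$, and then $a$ times in the order $u,v$. Treat the pairs of cells one after another. $\square$

The main task is to find levels whose function survives their own use.

**Episodes.** We set aside a set of *data cells*. An *episode* is a word $X_1\cdots X_r$, with $r\ge1$, whose letters are pairwise disjoint nonempty sets of data cells. Each letter is either *forced* or *queried*. A forced letter is a singleton and is written as its cell. A queried letter $S$ is written $?S$. The first letter is always forced.

For each $v\in X_r$, the episode names a *successor*, which is an episode or "stop". A *script* is a finite family of episodes closed under successors. Different episodes may be spelled by the same word.

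Executing an episode produces a sequence $u_1,\dots,u_r$ of cells and *gaps*:

- If $X_j$ is forced, $u_j$ is its cell.
- If $X_j$ is queried, $u_j$ is the cell $v\in X_j$ for which $u_{j-1}v$ is open. It is a gap if there is no such cell.
- If $u_{j-1}$ and $u_j$ are both cells, then $u_{j-1}u_j$ is potentiated and $u_ju_{j-1}$ is depressed.

The execution is *legal* if no query has two answers and every gap is followed by a forced letter. In particular $u_r$ is then a cell, and control passes to its successor.

**Control module.** The next lemma makes the network execute scripts by itself. In particular, forced letters need no outside stimulation.

**Lemma 3.** *Let a script and initial levels between its data cells be given. One can add at most $(m+1)(r+1+|X_r|)$ cells for each episode $X_1\cdots X_r$, and choose the remaining levels, so that the following holds.*

*Each episode has an entry set. If this set is stimulated once in the silent network, the network executes the script from that episode for as long as the execution is legal. An episode takes $r+2$ steps, and at most $m+2$ cells fire at a time. On "stop" the network falls silent, and it can be restarted in this way any number of times.*

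*Proof.* Give each episode its own disjoint groups of new cells, called *assemblies*: $C_0,\dots,C_r$, and $D_v$ for each $v\in X_r$. The entry set is $C_0$. Table 2 gives the size of each assembly and defines its *targets*.

| Assembly | Size | Targets |
|---|---|---|
| $C_{j-1}$, with $X_j$ forced | $m+1$ | $C_j\cup X_j$ |
| $C_{j-1}$, with $X_j$ queried | $m$ | $C_j\cup X_j$ |
| $C_r$ | $m$ | $\bigcup_{v\in X_r}D_v$ |
| $D_v$ | $m+1$ | entry set of the successor for $v$; empty for "stop" |

**Table 2. The assemblies of one episode** ($1\le j\le r$).

We maintain three conditions for every episode.

- **(A)** The synapses from an assembly to its targets are strong. All other synapses leaving its cells have level 0.
- **(B)** If $X_j$ is queried, all synapses from $X_{j-1}$ to $C_j$ are strong.
- **(C)** For $v\in X_r$, the synapses from $v$ to $D_v$ are strong. Those from $v$ to $D_{v'}$, with $v'\neq v$, have level 0.

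These conditions concern distinct synapses, none of which joins two data cells. They can therefore be imposed initially. All levels not yet specified start at 0.

We show by induction on time that (A)–(C) persist and that the active sets during an episode are
$$C_0,\quad C_1\cup\{u_1\},\quad\dots,\quad C_r\cup\{u_r\},\quad D_{u_r},\tag{3}$$
where a gap contributes no cell. The next active set is the target set of $D_{u_r}$.

*Firing.* The current active set consists of an assembly $C$ and at most one data cell. By (A) and (F1), only targets of $C$ can fire next. If $|C|=m+1$, all of them fire by (F3), as (3) requires.

If $|C|=m$, legality ensures that a data cell $u$ is active. It is not a target of $C$. By (F2), a target $v$ fires exactly when $uv$ is open. For $C=C_{j-1}$, this selects all of $C_j$ by (B), together with the answer to the query if there is one. For $C=C_r$, it selects exactly $D_{u_r}$ by (C).

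*Plasticity.* Two consecutive active sets $A,A'$ are disjoint. So the only changes are potentiations from $A$ to $A'$ and depressions from $A'$ to $A$.

No synapse required to have level 0 is potentiated. For (A), this is because $A'$ consists of targets of the assembly in $A$. For (C), it is because the only data cell active just before $D_{v'}$ is $v'$.

No synapse required to be strong is depressed. For (A), a target of an assembly would have to fire just before that assembly. The possible predecessors are as follows.

- $C_0$ is preceded by silence or by an assembly of type $D$.
- $C_j$, for $j\ge1$, is preceded by a subset of $C_{j-1}\cup X_{j-1}$, where $X_0=\emptyset$.
- $D_v$ is preceded by $C_r\cup\{v\}$.

None of these meets the corresponding targets, since the letters are disjoint and $C_r$ is not an entry set. For (B) or (C), a cell of $X_{j-1}$ would have to fire just after $C_j$, or $v$ just after $D_v$. These cells are not targets of those assemblies, so this does not happen.

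This completes the induction. Data cells fire at consecutive times only within an episode, so the levels between them change exactly as the script prescribes. Steps into and out of silence change no level. $\square$

Any surplus cells are targets of no assembly and never fire. The lemma therefore also holds in every larger network.

**Array programs.** We now build a memory out of the synapses between data cells. An *array program of width $R$* has finitely many *pointers* with values in $\{0,\dots,R-1\}$, two of which are called $\rho$ and $\gamma$. It also has an $R\times R$ array $M$ of natural numbers. The initial contents are arbitrary. Its instructions are:

1. $p\leftarrow F(p')$, for pointers $p,p'$ and any map $F$ of $\{0,\dots,R-1\}$ to itself;
2. branch on whether $p\in Z$, for any set $Z$;
3. increment $M[\rho,\gamma]$, or decrement it (allowed only when it is positive);
4. branch on whether $M[\rho,\gamma]=0$;
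5. stop, or accept and stop.

Each letter $0,1,\#$ starts the program at a designated instruction, and the memory persists between letters. The *size* $P$ of the program is its number of instructions plus its number of pointers. A fixed array entry can serve as an ordinary counter, by setting $\rho$ and $\gamma$ to constants before each access.

For each pointer $p$ we take a data cell, also called $p$, and a set $S_p=\{p_0,\dots,p_{R-1}\}$ of further data cells. We add three data cells $f$, $g$ and $\mathit{out}$. The *value* of a synapse is
$$\langle uv\rangle=\ell_{uv}-\kappa+1,$$
so a synapse is open exactly when its value is positive. Between instructions we maintain, for all $p,i,j$,
$$\langle p\,p_i\rangle=\begin{cases}1&\text{if pointer }p\text{ holds }i,\\0&\text{otherwise,}\end{cases}\qquad\langle\rho_i\gamma_j\rangle=M[i,j],\tag{4}$$
$$\big(\langle\gamma_jf\rangle,\langle fg\rangle,\langle\gamma_jg\rangle\big)=(0,0,1).\tag{5}$$

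Only the synapses in (4) and (5) are ever queried, and none of them is the reverse of another. For such a synapse $uv$, the two-letter episode $u\,v$ adds one to its value. The episode $v\,u$ subtracts one if the value is positive. Neither affects any other synapse in (4) or (5).

**Pointer module.** To *read* $p$, run the episode $p\ ?S_p$, with the episode $p_i\,p$ as the successor for $p_i$. If $p$ holds $i$, the value $\langle p\,p_i\rangle$ rises by one and falls back. The script is now in the $i$-th of $R$ separate branches. This implements instruction 2. Branches are *merged* by giving them a common successor.

To *lower* $p$, read it, run $p_i\,p$ once more in branch $i$, and merge. This subtracts one from the unique positive value $\langle p\,p_i\rangle$.

For $p\leftarrow F(p)$, read $p$, run $p_i\,p$ and then $p\,p_{F(i)}$ in branch $i$, and merge. For $p\leftarrow F(p')$ with $p'\ne p$, lower $p$, read $p'$, run $p\,p_{F(i)}$ in branch $i$, and merge.

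**Counter module.** Suppose that $\rho$ holds $i$ and $\gamma$ holds $j$. To increment $M[i,j]$, read $\gamma$ and run in branch $j$ the episode
$$\rho\ \ ?S_\rho\ \ \gamma_j.$$
The cells $\rho,\rho_i,\gamma_j$ fire in this order, which adds one to both $\langle\rho\rho_i\rangle$ and $M[i,j]$. Merge the branches and lower $\rho$.

To decrement, read $\rho$ and run in branch $i$ the episode
$$\gamma\ \ ?S_\gamma\ \ \rho_i.$$
Now $\gamma_j$ fires just before $\rho_i$, which subtracts one from $M[i,j]$. Merge and lower $\gamma$.

In both cases one coordinate is carried by the branch and the other by a synapse. This is why $O(R)$ episodes can address $R^2$ counters.

**Detection module.** A zero test must react to the absence of a spike, and no inhibition is available. We use depression instead. Read $\gamma$ and run in branch $j$ the four episodes of Table 3.

| Episode | Cells, if $M[i,j]=0$ | Triple | Cells, if $M[i,j]>0$ | Triple |
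|---|---|---|---|---|
| $\rho\ \ ?S_\rho\ \ ?\{\gamma_j\}\ \ f$ | $\rho,\rho_i,\text{gap},f$ | $(0,0,1)$ | $\rho,\rho_i,\gamma_j,f$ | $(1,0,1)$ |
| $\gamma_j\ \ ?\{f\}\ \ g$ | $\gamma_j,\text{gap},g$ | $(0,0,1)$ | $\gamma_j,f,g$ | $(2,1,1)$ |
| $f\ \ ?\{g\}\ \ \gamma_j$ | $f,\text{gap},\gamma_j$ | $(0,0,1)$ | $f,g,\gamma_j$ | $(2,2,0)$ |
| $\gamma_j\ \ ?\{f,g\}$ | $\gamma_j,g$ | $(0,0,2)$ | $\gamma_j,f$ | $(3,2,0)$ |

**Table 3. The zero test.** The triple of Eq (5) is shown after each episode.

Both executions are legal. The last episode ends in $g$ if the entry was zero and in $f$ otherwise. The resulting branch determines $j$ and the outcome, so at most six two-letter episodes restore (5). Then merge the branches with the same outcome and lower $\rho$. In the positive case the first episode also incremented $M[i,j]$, so we finish with a decrement.

**Assembling the modules.**

**Lemma 4.** *Let $\theta\ge1$. For every array program of size $P$ and width $R$, with any initial contents, a blank network with $O(\theta PR)$ cells, or any larger one, can be trained to execute it in $O(1)$ steps per instruction. The implied constants are absolute.*

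*Proof.* Give each instruction its own copy of the episodes above. Implement "stop" by the one-letter episode $f$ and "accept" by the one-letter episode $\mathit{out}$, both with successor "stop". All executions are legal and preserve (4) and (5).

There are $O(PR)$ data cells. Each instruction has $O(R)$ episodes of length at most 4, and one execution of it runs $O(1)$ of them. Only $O(1)$ of its episodes have a set $S_p$ as last letter, and the others have a last letter of size at most 2. So Lemma 3 uses $O(R)$ assemblies per instruction, each with at most $m+1\le2\theta$ cells.

Install the levels by Lemma 2. Take $I_0,I_1,I_\#$ to be the entry sets of the first episodes of the three designated instructions, and take $\mathit{out}$ as the output cell. $\square$

### Turing completeness

**Theorem 1.** *There is an absolute constant $N_0$ such that the following hold.*

*(i) If $\theta\ge1$ and $N\ge N_0\theta$, the languages accepted by $\mathcal B(N,\theta)$ after training are exactly the recursively enumerable languages.*

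*(ii) If $0<\theta<1$, then for every $N$, every language accepted by $\mathcal B(N,\theta)$ after training is regular.*

*Proof.* (i) Counter programs compute all partial recursive functions [2]. Hence there is one counter program $\mathcal U$ with the following property. Start it with $e$ in one counter, the integer $y$ with binary expansion $1z$ in another, and zero elsewhere. Then it halts exactly when the $e$-th Turing machine accepts $z$.

Consider the array program that initially holds $e$ and $y=1$. On a letter $a\in\{0,1\}$ it replaces $y$ by $2y+a$ and stops. On $\#$ it runs $\mathcal U$, and accepts if $\mathcal U$ halts. Its size and width do not depend on $e$. By Lemma 4, every recursively enumerable language is accepted.

Conversely, Lemma 1 lets us replace the weights by multiples of $2^{-H}$, and then round $\theta$ up to such a multiple. The dynamics is therefore computable, and the accepted language is recursively enumerable.

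(ii) Choose a level $L$ with $w(L)\ge\theta$. Call the synapse $uv$ *locked* at time $t$ if
$$\ell_{uv}(t)+x_u(t)>L.$$
If $uv$ is locked and $u$ is active, then $\ell_{uv}(t)\ge L$, so $v$ fires at time $t+1$. A locked synapse thus satisfies $x_u(t)x_v(t+1)=x_u(t)$, whether or not $u$ is active. Eq (2) gives
$$\ell_{uv}(t+1)+x_u(t+1)\ \ge\ \ell_{uv}(t)+x_u(t).$$
So a locked synapse stays locked under every stimulus.

Summarize a configuration by its active set, its set of locked synapses, and the levels of the unlocked synapses. These levels are at most $L$, so there are finitely many summaries. A cell with an active locked input fires, and for any other cell all active input levels are known. The summary and the stimulus therefore determine the next active set, and then the next summary.

From a silent summary, a letter $0$ or $1$ leads either to a determined silent summary or to endless activity. Acceptance after $\#$ also depends only on the summary. The silent summaries and one rejecting sink thus form a finite automaton for the language. $\square$

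At $\theta=1$, the network in (i) fires at most three cells at a time. Between letters it fires none. The program, the machine configuration and the input read so far are then held entirely in synapses.

**Corollary 1.** *Fix $N\ge N_0$. It is undecidable whether the activity evoked in $\mathcal B(N,1)$ by a given finite stimulus dies out.*

*Proof.* The training in (i) is computable from $e$. Follow it by $I_\#$. The activity dies out exactly when the $e$-th Turing machine accepts the empty word. $\square$

### Optimal number of cells

Fix $\theta\ge1$ and $k\ge0$. Let $N(n,T)$ be the least $N$ such that every $k$-counter machine with at most $n$ states is simulated with delay $T$ by some training of $\mathcal B(N,\theta)$.

**Theorem 2.** *For all sufficiently large $n$ and all $T$ with $\log^2n\le T\le2^n$,*
$$N(n,T)=\Theta\left(\sqrt{\frac{n\log n}{\log T}}\right).$$
*Moreover, a constant delay is achieved with $O(n)$ cells. All constants depend only on $\theta$ and $k$.*

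*Proof.* Both upper bounds use the same outer loop. On a letter $a$, the program performs $\epsilon$-transitions while it can, and then the transition for $a$. If $a=\#$, it again performs $\epsilon$-transitions while it can, and accepts if the state reached is final. Then it stops. The $k$ counters are fixed array entries. A computation with $\tau$ transitions needs $O(\tau)$ look-ups in the transition table, so it remains to implement a look-up.

*Constant delay.* Take $R=\max(n,k)$ and keep the state in a pointer. For each symbol and each pattern of zero counters, the next state is a function of this pointer. Whether the transition exists, what it does to each counter, and whether the state is final are tests of the form $p\in Z$. Both the program size and the time per look-up are $O(1)$. Apply Lemma 4.

*Upper bound for delay $T$.* Put $h=\lceil\log n\rceil$ and $b=\lceil\frac13\log T\rceil$, so that $b\le n$. We write the transition table as a bit string and cut it into blocks of $b$ bits. Each block is stored as an integer below $2^b$ in one array entry, row by row. The *address* of a bit consists of its row, its column and its offset in the block.

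The string has one record for each state. A record begins with a bit saying whether the state is final. It continues with one field for each of the $4\cdot2^k$ pairs of a symbol and a zero pattern. A field contains:

- one bit saying whether the transition exists;
- $2k$ bits for the counter operations;
- the address of the next state's record, as three numbers of $h$ bits.

The string has $\Lambda=\Theta(n\log n)$ bits. Choose
$$R=\Big\lceil\sqrt{\lceil\Lambda/b\rceil}\Big\rceil+c_k,$$
where the constant $c_k\geq1$ is the number of ordinary counters that the program uses. These counters fit in the last row, which the table leaves free. For large $n$ we have $R\le n$, so $h$ bits do suffice for each part of an address. The program holds an address in two pointers and one counter. Two other counters hold $b$ and $h$.

To read the bit at a given address, copy the block into a counter, halve it as many times as the offset, and take the parity. Copying and halving are done by counting, with the originals restored where needed. The values decrease geometrically, so this takes $O(2^b)$ instructions. Advancing the address takes $O(b)$ instructions.

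A row or column number is assembled in a pointer, most significant bit first, by the two maps $p\mapsto\min(2p+\beta,R-1)$ for $\beta\in\{0,1\}$. An offset is assembled in a counter by doubling, at cost $O(b)$ per bit. Loops over $h$ bits are controlled by a copy of the counter holding $h$.

A look-up tests the $k$ counters, scans the current record, and retains its first bit and the relevant field. It takes $O(2^b\log n)$ instructions, and the size of the program depends only on $k$. Lemma 4 gives a network of $O(R)=O(\sqrt{n\log n/\log T})$ cells. Its delay is
$$O(2^b\log n)=O(T^{1/3}\,T^{1/2}),$$
which is at most $T$ for large $n$.

*Lower bound.* Let $d$ be the largest integer with $3\cdot2^d\le n$. For each map $\varphi:\{0,1\}^d\to\{0,1\}^d$, consider the language
$$L_\varphi=\{z\,\varphi(z):z\in\{0,1\}^d\}.$$
It is accepted by a finite automaton with $3\cdot 2^d$ states. There are $2^d-1$ states for the proper prefixes of $z$ and $2^{d+1}-1$ for the suffix still expected, together with a final state and a sink. The automaton makes $2d+1$ transitions on each word of length $2d$. A simulating network therefore finishes each such word within $t=\lceil(2d+1)T\rceil$ steps.

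Suppose that two trained networks on $N$ cells have the same input sets and output cell, and that their levels agree after truncation at $t+H$. A level changes by at most one per step. Hence levels that differ initially remain at least $H$ in both networks for $t$ steps. By Lemma 1 and induction on time, the networks have the same active sets for $t$ steps on every word. They cannot simulate the automata of two different maps $\varphi$.

There are $2^{d2^d}$ such maps. For $N=N(n,T)$ it follows that
$$2^{d2^d}\le N\,2^{3N}\,(t+H+1)^{N^2},$$
and so $d2^d\le5N^2\log(t+H+1)$. Now $d2^d=\Omega(n\log n)$, and $T\ge\log^2n$ gives $\log(t+H+1)=O(\log T)$. The lower bound follows. $\square$

For $T=\Theta(n)$, the optimal network has $\Theta(\sqrt n)$ cells. Although it is all-to-all, it then has only $O(n)$ synapses, the same order as the network of [5].

### Unavoidable synaptic growth

In Lemma 3, the strong synapses gain a level each time they are used successfully and never lose one. We now show that no other construction can avoid growth of this kind.

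**Theorem 3.** *For every $\theta>0$ there is $c>0$ with the following property. Consider any run of a fully plastic network with $N$ cells and threshold $\theta$, from any initial configuration. Let $v$ be a cell that is not stimulated at times $1,\dots,t$. Let $S$ be the number of times $s\in\{1,\dots,t-1\}$ with $x_v(s-1)=1$ and $x_v(s+1)=0$. Then*
$$\sum_{u\neq v}\ell_{uv}(t)\ \ge\ cS-N-\theta.$$

*Proof.* Take $\bar w$ from Lemma 1, and let $\Phi(\ell)=\sum_{0\le i<\ell}\bar w(i)$, so that $0\le\Phi(\ell)\le\ell$. Write $y=x_v$ and
$$E(s)=\sum_{u\ne v}\Phi(\ell_{uv}(s)),\qquad\sigma(s)=\sum_{u\ne v}\bar w(\ell_{uv}(s))\,x_u(s).$$
For $0\le s<t$, we have $y(s+1)=1$ exactly when $\sigma(s)\ge\theta$. Since $\sigma(s)$ is a multiple of $2^{-H}$, there is $c>0$, depending only on $\theta$, such that $\sigma(s)<\theta$ implies $\sigma(s)\le\theta-c$.

View Eq (2) as a potentiation followed by a depression. The potentiation raises $\Phi(\ell_{uv})$ by
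$$x_u(s)\,y(s+1)\,\bar w(\ell_{uv}(s)).$$
The depression lowers it by
$$y(s)\,x_u(s+1)\,\bar w(\ell_{uv}(s+1)).$$
The second expression is also correct when the level is clipped at zero, because $\bar w(0)=0$. Summing over $u$ gives the exact identity
$$E(s+1)-E(s)=y(s+1)\sigma(s)-y(s)\sigma(s+1).\tag{6}$$
Put $\delta(s)=\sigma(s)-\theta$ and sum (6) over $0\le s<t$:
$$\begin{aligned}E(t)-E(0)={}&\sum_{s=1}^{t-1}\delta(s)\big(y(s+1)-y(s-1)\big)\\&+y(1)\delta(0)-y(t-1)\delta(t)+\theta\big(y(t)-y(0)\big).\end{aligned}$$

Every term of the sum is nonnegative: both factors are nonnegative if $y(s+1)=1$, and both are nonpositive otherwise. Each of the $S$ counted times contributes at least $c$. The three remaining terms are at least $0$, $-N$ and $-\theta$, respectively. Since $E(0)\ge0$ and $E(t)\le\sum_{u\ne v}\ell_{uv}(t)$, the theorem follows. $\square$

**Corollary 2.** *If a fully plastic network runs without stimulation and its levels stay bounded, then $A(t+2)=A(t)$ for all large $t$.*

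*Proof.* By Theorem 3, each cell satisfies $x_v(s-1)\le x_v(s+1)$ for all large $s$. Its states at even times and at odd times are therefore each eventually constant. $\square$

## Discussion

The synaptic computation proposed in [5] needs no static synapses between cells, no inhibition, no analog cells and only one of the two plasticity rules. Two limits appear once these aids are removed. A single spike must be too weak to fire a cell, since otherwise a sufficiently potentiated synapse can never be switched off. And synaptic levels must grow without bound in any autonomous activity that does not settle to period two.

The construction shows how to live with this growth. An assembly of $\lfloor\theta\rfloor$ cells stays below threshold however much its synapses are potentiated. Whether its target fires is then decided by a single further synapse, which can be read, incremented and decremented indefinitely.

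Our networks also keep their input in synapses, as [5] asks. The price is that letters wait for silence, whereas the analog encoder of [5] takes them at consecutive steps. Under rule (2), some waiting is necessary, by the usual counting argument for counter machines [18]. After $p$ letters delivered at a fixed rate, each level has moved by $O(p)$, so only polynomially many configurations are possible. For large $p$, two different words of length $p$ then lead to the same configuration, and $\{zz:z\in\{0,1\}^*\}$ cannot be accepted. The same count shows that a fixed network needs exponential time for this language even when waiting is allowed.

The model remains idealized. It is synchronous and free of noise, and its synapses keep exact track of unboundedly many levels. The training is computed from the machine and addresses individual cells, so it is programming by stimulation rather than learning from examples.

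We have not optimized $N_0$, and the optimal size at constant delay remains open. It would also be interesting to know whether Theorem 1 survives a wider STDP window. An assembly would then strengthen its synapses to cells that fire two or more steps later, and condition (A) would no longer maintain itself.

## References

1. McCulloch WS, Pitts W. A logical calculus of the ideas immanent in nervous activity. Bull Math Biophys. 1943;5:115–133.
2. Minsky ML. Computation: Finite and Infinite Machines. Prentice-Hall; 1967.
3. Siegelmann HT, Sontag ED. On the computational power of neural nets. J Comput Syst Sci. 1995;50(1):132–150.
4. Šíma J. Three analog neurons are Turing universal. In: TPNC 2018. LNCS 11324. Springer; 2018. p. 460–472.
5. Cabessa J. Turing complete neural computation based on synaptic plasticity. PLoS ONE. 2019;14(10):e0223451.
6. Abbott LF, Nelson SB. Synaptic plasticity: taming the beast. Nat Neurosci. 2000;3 Suppl:1178–1183.
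7. Fiete IR, Senn W, Wang CZH, Hahnloser RHR. Spike-time-dependent plasticity and heterosynaptic competition organize networks to produce long scale-free sequences of neural activity. Neuron. 2010;65(4):563–576.
8. Zheng P, Triesch J. Robust development of synfire chains from multiple plasticity mechanisms. Front Comput Neurosci. 2014;8:66.
9. Papadimitriou CH, Vempala SS, Mitropolsky D, Collins M, Maass W. Brain computation by assemblies of neurons. Proc Natl Acad Sci USA. 2020;117(25):14464–14472.
10. Dabagia M, Papadimitriou CH, Vempala SS. Computation with sequences of assemblies in a model of the brain. arXiv:2306.03812.
11. Abeles M. Corticonics. Cambridge University Press; 1991.
12. Indyk P. Optimal simulation of automata by neural nets. In: STACS 1995. LNCS 900. Springer; 1995. p. 337–348.
13. Horne BG, Hush DR. Bounds on the complexity of recurrent neural network implementations of finite state machines. Neural Networks. 1996;9(2):243–252.
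14. Alon N, Dewdney AK, Ott TJ. Efficient simulation of finite automata by neural nets. J ACM. 1991;38(2):495–514.
15. Goles E, Olivos J. Periodic behaviour of generalized threshold functions. Discrete Math. 1980;30(2):187–189.
16. Dickson LE. Finiteness of the odd perfect and primitive abundant numbers with n distinct prime factors. Am J Math. 1913;35(4):413–422.
17. Markram H, Lübke J, Frotscher M, Sakmann B. Regulation of synaptic efficacy by coincidence of postsynaptic APs and EPSPs. Science. 1997;275(5297):213–215.
18. Fischer PC, Meyer AR, Rosenberg AL. Counter machines and counter languages. Math Systems Theory. 1968;2:265–283.
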